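# Paths, Weaves, and the Deterministic Additive Approximation of MAP in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling approximates the MAP problem to within an additive error in Bayesian networks of any tree-width. We investigate for which network structures the same can be done without randomness, and obtain two unconditional algorithms. The first runs in polynomial time if cardinality and in-degree are bounded and every node has a bounded number of directed paths to the explanation and evidence variables. The second runs in sub-exponential time, for arbitrary tables, if there are few explanation and evidence variables and the graph excludes a *weave* of some fixed order. A weave consists of disjoint out-trees and disjoint in-trees such that each out-tree meets each in-tree. Conversely, a sub-exponential deterministic algorithm for any constructible class of bounded in-degree with polynomially large weaves would imply that $\mathsf{E}^{\mathsf{NP}}$ has no polynomial-size formulas. Our main tool estimates the acceptance probability of read-$k$ oblivious branching programs, and of read-$k$ formulas, to inverse-polynomial additive error in deterministic polynomial time, for every fixed $k$.

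## 1. Introduction

Under standard assumptions, general-purpose exact inference in graphical models is efficient only if tree-width is low (Chandrasekaran, Srebro, & Harsha, 2008; Kwisthout, Bodlaender, & van der Gaag, 2010). Kwisthout (2015) carried this conclusion over to the approximation of MAP by value, structure, and rank, with reductions that use exponentially small probabilities. He also identified an exception. In Constrained-MAP there is no evidence and a single binary explanation variable. If its probability is bounded away from $1/2$, sampling finds the best explanation at any tree-width. This places the problem in his randomized class FERT. He left open whether it is in the deterministic class FPT.

A Bayesian network can simulate any Boolean circuit with random inputs. Without a restriction on the graph, the question is therefore the general derandomization problem. We ask its structural version: *on which directed graphs can sampling provably be dispensed with?* Low tree-width is one answer, and we show that there are much broader ones.

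Call the explanation and evidence variables *targets*. Let $N$ be the input size and $\epsilon$ the permitted additive error in the joint probability of explanation and evidence. We prove the following.

1. **Few paths.** Suppose that every node has at most $k$ directed paths to the targets. For fixed $k$, cardinality, and in-degree, MAP can be approximated deterministically in time polynomial in $N/\epsilon$ (Corollary 4.2). Such networks can have linear tree-width, and exact inference on them is NP-hard.
2. **No large weave.** Fix $t$ and $\delta>0$. If the graph has no weave of order $t$, MAP can be approximated deterministically in time $2^{O(N^\delta)}\epsilon^{-O(1)}$, provided that the number of targets is at most a small power of $N$ (Theorem 5.1). Cardinality and in-degree are unrestricted.
3. **Large weaves.** Every graph with a single sink and a weave of order $t$ can simulate all Boolean formulas of size $t^{\Omega(1)}$, using variables of constant cardinality. Extending the second result to a constructible class with bounded in-degree and polynomially large weaves would thus prove super-polynomial formula lower bounds (Theorem 6.1 and Corollary 6.2).

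Both algorithms rest on a result of independent interest. For every fixed $k$, the acceptance probability of an oblivious branching program that reads each variable at most $k$ times can be estimated additively in deterministic polynomial time (Theorem 3.2). The best earlier bounds that we know come from pseudorandom generators. They are $\exp(\tilde O(n^{1-1/2^{k-1}}))$ for polynomial width and $n$ variables (Gurjar & Volk, 2020), and $\exp(s^{1/2+o(1)})$ for branching programs or formulas of size $s$, with exponent $1/3$ for De Morgan formulas (Impagliazzo, Meka, & Zuckerman, 2019). Much better generators exist for read-$k$ DNFs (Servedio & Tan, 2019). Our algorithm inspects the program and does not yield a generator. For Bayesian networks, Dagum and Luby (1997) derandomized sampling in time that depends on the depth of the network. Our results place no bound on depth.

Several ingredients have precedents. We thin samples by kernel herding (Chen, Welling, & Smola, 2010), which Lacoste-Julien, Lindsten, and Bach (2015) used inside particle filters. The new step is a kernel that is itself an instance of the same problem with one read fewer. An induction with a similar growth of width occurs in identity testing (Gurjar, Korwar, Saxena, & Thierauf, 2017). Darwiche (2020) replicates deterministic tables to speed up exact inference. Weaves are a directed relative of the grid-like minors of Reed and Wood (2012), and Lemma 5.2 uses their distinction between densely and sparsely intersecting path systems.

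Section 2 fixes notation, and Section 3 treats branching programs. Sections 4, 5, and 6 prove the three results in turn. Section 7 concludes.

## 2. Preliminaries

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ consists of a directed acyclic graph (DAG) $G$ and an explicit table of rational conditional probabilities for each node. Every variable has at least two values. We write $N$ for the encoding length, $n$ for the number of nodes, $c$ for the largest cardinality, and $\Delta\ge1$ for a bound on the in-degree. Thus $n,c\le N$, and we may take $\Delta\le\log N$. Logarithms are to base 2. Paths are directed and may consist of a single node.

**Additive MAP**
**Instance:** A network $\mathcal B$, disjoint node sets $\mathbf H$ and $\mathbf E$, an assignment $\mathbf e$ to $\mathbf E$, and an error $\epsilon$ such that $1/\epsilon$ is a positive integer.
**Output:** An assignment $\mathbf h$ to $\mathbf H$ with $\Pr(\mathbf h,\mathbf e)\ge\max_{\mathbf h'}\Pr(\mathbf h',\mathbf e)-\epsilon$.

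This is additive value-approximation in the sense of Kwisthout (2015, Definition 3.1). The error in posterior probability is at most $\epsilon/\Pr(\mathbf e)$. If the best explanation leads all others by more than $\epsilon$ in joint probability, the output is exactly optimal. In particular, Additive MAP decides Constrained-MAP whenever $|\Pr(H=\text{true})-1/2|\ge\epsilon$.

The set of targets is $\mathbf S=\mathbf H\cup\mathbf E$. Nodes without a path to $\mathbf S$ do not affect the problem, and we assume that they have been deleted.

### 2.2 Unfoldings and Weaves

**Definition 2.1 (unfolding)** *An* unfolding *of $G$ is a DAG $G'$ with a surjection $\pi$ from its nodes to those of $G$ that maps the parents of each $v'$ bijectively to the parents of $\pi(v')$. We call $v'$ a* copy *of $\pi(v')$. The unfolding is $k$-*fold *if no node has more than $k$ copies.*

The *family* of a node consists of the node and its parents. A *layout* of a DAG is a sequence of node sets, called bags, such that each family lies in some bag and the bags containing any given node are consecutive. Its *width* is the size of its largest bag. A layout is thus a path-decomposition of the moralized graph.

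An *out-tree* is a node set containing a root from which each member can be reached by a path inside the set. An *in-tree* is a node set containing a root that each member can reach by a path inside the set. The nodes of a path form both an out-tree and an in-tree.

**Definition 2.2 (weave)** *A $t$-*weave *consists of pairwise disjoint out-trees $O_1,\dots,O_t$ and pairwise disjoint in-trees $I_1,\dots,I_t$ such that $O_i\cap I_j\ne\varnothing$ for all $i,j$.*

For example, the rows and columns of a $t\times t$ grid, directed rightwards and downwards, form a $t$-weave.

### 2.3 Complexity Theory

**Gap-Formula** is the problem of deciding whether a Boolean formula is satisfied by at least $2/3$ or by at most $1/3$ of its assignments, given that one of these holds. Sampling solves it in polynomial time. We use two known results, both only in Section 6.

**Result 2.3 (Spira, 1971; Barrington, 1989)** *From a Boolean formula $\phi$ one can compute in polynomial time a sequence of instructions $(i_j,g_j^0,g_j^1)$, $1\le j\le\ell$, with $g_j^0,g_j^1$ in the symmetric group $S_5$, such that $\phi(x)$ is true if and only if $g_1^{x_{i_1}}\cdots g_\ell^{x_{i_\ell}}$ is not the identity.*

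**Result 2.4 (Williams, 2013; Ben-Sasson & Viola, 2014)** *Suppose that, for every polynomial $p$, Gap-Formula on formulas with $v$ variables and size $p(v)$ can be solved deterministically in time $2^v/v^{\omega(1)}$. Then some language in $\mathsf E^{\mathsf{NP}}$ has no polynomial-size formulas.*

To our knowledge, this lower bound remains unproved.

## 3. Programs That Read Each Variable Few Times

**Definition 3.1 (program)** *Let $\omega_1,\dots,\omega_n$ be independent finite random variables with explicitly given rational distributions. A* program *of width $W$ is a sequence of steps $M_1,\dots,M_\ell$. Each step is a $W\times W$ matrix that depends on at most one variable. For every assignment to the variables and all $i\le j$, the entries of $M_i\cdots M_j$ must lie in $\{0,1\}$. The program is* read-$k$ *if each variable is used by at most $k$ steps.*

The transition matrices of a deterministic oblivious branching program satisfy this definition.

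**Theorem 3.2** *Given a read-$k$ program of encoding length $L$ and an error $\epsilon$, a deterministic algorithm computes every entry of $\mathbb E[M_1\cdots M_\ell]$ to within $\epsilon$ in time $(L/\epsilon)^{2^{O(k)}}$.*

The algorithm maintains a small sample of assignments to the variables that will not be read again. It extends the sample by one variable at a time and then thins it. To do so, it needs to know only how similarly two assignments behave on the part of the program already traversed.

### 3.1 Thinning a Sample

The following is a version of herding that tolerates errors in the inner products.

**Lemma 3.3** *Let $\mu$ be a rational distribution on a finite set $U$. Let $\varphi_u$, $u\in U$, be vectors of norm at most $W$ in a real inner product space, with mean $\bar\varphi=\sum_u\mu(u)\varphi_u$. Given $\mu$, an integer $K$, and rational estimates of all $\langle\varphi_u,\varphi_v\rangle$ with error at most $\tau$, we can find $u_1,\dots,u_K\in U$ such that*

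$$\Big\|\frac1K\sum_{r=1}^K\varphi_{u_r}-\bar\varphi\Big\|^2\le 4\tau+\frac{4W^2}{K}.$$

*This takes deterministic time polynomial in $K$ and the input length.*

*Proof.* Suppose that $u_1,\dots,u_r$ have been chosen, and let $D_r=\sum_{s\le r}(\varphi_{u_s}-\bar\varphi)$. For each $u$, expand $\langle D_r,\varphi_u-\bar\varphi\rangle$ bilinearly and substitute the given estimates. The absolute values of the coefficients sum to at most $4r$, so the result is within $4r\tau$ of the true value.

These results average to exactly zero when $u$ is drawn from $\mu$. We can therefore choose a $u_{r+1}$ whose result is non-positive. Then

$$\|D_{r+1}\|^2\le\|D_r\|^2+8r\tau+4W^2 .$$

Summing gives $\|D_K\|^2\le4K^2\tau+4KW^2$. Dividing by $K^2$ proves the claim. □

### 3.2 The Recursion

*Proof of Theorem 3.2.* We use induction on $k$. Discard all unused variables. If none remain, as happens for $k=0$, we multiply the matrices.

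Otherwise, number the variables so that the positions $p_1<\dots<p_n$ of their *last* uses increase. Put

$$P_i=M_1\cdots M_{p_i},\qquad Q_i=M_{p_i+1}\cdots M_\ell ,$$

where an empty product is the identity. Write $a$ for an assignment to $\omega_1,\dots,\omega_i$ and $y$ for an assignment to the other variables. The numbering has two consequences.

(i) $Q_i$ depends only on $y$.

(ii) Each variable of $y$ is used at most $k-1$ times in $P_i$.

*The vectors.* Consider the $W\times W$ matrix-valued functions of $y$, with inner product

$$\langle F,F'\rangle=\mathbb E_y\sum_{r,s}F(y)_{rs}F'(y)_{rs}.$$

Let $\varphi_a$ be the function $y\mapsto P_i(a,y)$. Its norm is at most $W$. For a distribution $\mu$ on assignments $a$, put

$$\varphi_\mu=\mathbb E_{a\sim\mu}\,\varphi_a,\qquad \operatorname{val}_i(\mu)=\mathbb E_{a\sim\mu}\,\mathbb E_y\,[M_1\cdots M_\ell].$$

By (i), $\operatorname{val}_i(\mu)=\mathbb E_y[\varphi_\mu(y)Q_i(y)]$. Each column of $Q_i(y)$ has Euclidean norm at most $\sqrt W$. The Cauchy–Schwarz inequality therefore gives, for every entry $(r,s)$,

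$$\big|\operatorname{val}_i(\mu)_{rs}-\operatorname{val}_i(\nu)_{rs}\big|\le\sqrt W\,\|\varphi_\mu-\varphi_\nu\|.\tag{1}$$

*The inner products.* For two assignments $a,a'$, consider the steps

$$M_j(a,y)\otimes M_j(a',y),\qquad 1\le j\le p_i .$$

Each depends on at most one variable of $y$. A product of consecutive steps is a tensor product of two $0/1$ matrices. These steps thus form a program of width $W^2$, which is read-$(k-1)$ by (ii). If $T$ is its expected product, then

$$\langle\varphi_a,\varphi_{a'}\rangle=\sum_{r,s}T_{(r,r),(s,s)}.$$

Set $K=8n^2W^3/\epsilon^2$. A recursive call with error $1/K$ gives this inner product to within $\tau=W^2/K$.

*The algorithm.* Let $\mu_0$ be concentrated on the empty assignment. For $i=1,\dots,n$, do the following.

1. Let $\nu_i$ be the product of $\mu_{i-1}$ and the distribution of $\omega_i$.
2. Estimate $\langle\varphi_a,\varphi_{a'}\rangle$ recursively for all $a,a'$ in the support of $\nu_i$.
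3. Apply Lemma 3.3 to $\nu_i$, and let $\mu_i$ be the empirical distribution of the $K$ selected assignments.

Return $\operatorname{val}_n(\mu_n)$, which is an average of $K$ explicit matrix products.

*The error.* By independence, $\operatorname{val}_i(\nu_i)=\operatorname{val}_{i-1}(\mu_{i-1})$, where $\operatorname{val}_0(\mu_0)$ is the desired expectation. By Lemma 3.3,

$$\|\varphi_{\mu_i}-\varphi_{\nu_i}\|^2\le \frac{8W^2}{K}=\frac{\epsilon^2}{n^2W}.$$

By (1), each round changes each entry by at most $\epsilon/n$. The total error is at most $\epsilon$.

*The running time.* Let $\Lambda\ge8$ bound $n$, $\ell$, $W$, $1/\epsilon$, the numbers of values of the variables, and the bit-lengths of their probabilities. Then $K\le\Lambda^8$. The algorithm makes at most $n(K\Lambda)^2$ recursive calls, in each of which $\Lambda^8$ bounds the same quantities. Each call returns an average of at most $\Lambda^{64}$ matrices with entries in $\{0,1\}$. The remaining work therefore takes $\Lambda^{O(1)}$ bit operations in exact arithmetic.

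The time satisfies $T_0(\Lambda)\le\Lambda^{O(1)}$ and $T_k(\Lambda)\le\Lambda^{O(1)}\bigl(1+T_{k-1}(\Lambda^8)\bigr)$. Hence $T_k(\Lambda)\le\Lambda^{O(8^k)}$. □

## 4. Approximating MAP by Unfolding

We now show that, for additive approximation, width may be measured after copying each node a bounded number of times.

**Theorem 4.1** *Given a $k$-fold unfolding of $G$ with a layout of width $w$, the following can be done deterministically in time $(Nc^w/\epsilon)^{2^{O(k)}}$, in addition to the time for reading the layout:*

*(a) computing the probability of any assignment to a set of nodes to within $\epsilon$;*

*(b) solving Additive MAP.*

*Proof.* (a) For each node $v$, the cumulative sums of all rows of its table cut $[0,1)$ into at most $N$ intervals. Let $\omega_v$ be the interval containing a uniformly random point, independently for each $v$. Inverse distribution sampling expresses the network as

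$$X_v=f_v(X_{\text{parents of }v},\omega_v)$$

with explicit functions $f_v$. Give every copy of $v$ the same function $f_v$ and the same variable $\omega_v$. For any values of the variables $\omega_v$, the equations of the unfolding have a unique solution. By induction along a topological order, each copy of $v$ has the value $X_v$ in it.

By duplicating and deleting bags, arrange that the layout is $Y_1,\dots,Y_\ell$, that the copies are $v'_1,\dots,v'_\ell$, and that $Y_j$ contains the family of $v'_j$. Put $Y_0=Y_{\ell+1}=\varnothing$. For $1\le j\le\ell+1$, index the rows of $M_j$ by the assignments $\alpha$ to $Y_{j-1}$ and its columns by the assignments $\beta$ to $Y_j$. The entry is 1 if the following conditions hold, and 0 otherwise:

- $\alpha$ and $\beta$ agree on $Y_{j-1}\cap Y_j$;
- if $j\le\ell$, then $\beta$ satisfies the equation of $v'_j$, and gives $v'_j$ the value prescribed for $\pi(v'_j)$ if there is one.

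Step $j$ uses only $\omega_{\pi(v'_j)}$, and the last step uses no variable. So each variable is used at most $k$ times.

An entry of $M_i\cdots M_j$ counts the assignments to $Y_{i-1}\cup\dots\cup Y_j$ that have given values on $Y_{i-1}$ and $Y_j$ and satisfy the conditions of steps $i,\dots,j$. A node of this union outside $Y_{i-1}\cup Y_j$ occurs only in the bags $Y_i,\dots,Y_{j-1}$. Its equation is therefore among those imposed, and its parents determine its value. By acyclicity, the count is at most 1.

Padding with zeros gives a read-$k$ program of width at most $c^w$. The single entry of the unpadded full product indicates whether the prescribed assignment occurs. Theorem 3.2 completes the proof of (a).

(b) Put $\eta=\epsilon/4$ and order $\mathbf H$ arbitrarily. Starting from the empty prefix, extend every retained prefix $\mathbf h'$ by one variable in all possible ways. Estimate the joint probability of each extension and $\mathbf e$ to within $\eta$, and retain it if the estimate is at least $2\eta$. Retained prefixes have joint probability at least $\eta$, so there are at most $1/\eta$ of each length.

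Return the retained complete assignment with the largest estimate, or an arbitrary assignment if there is none. If the optimum is at least $3\eta$, all prefixes of an optimal assignment are retained, and the loss is at most $2\eta$. Otherwise every assignment loses less than $3\eta$. □

**Corollary 4.2** *Fix $k$ and $c$. Additive MAP can be solved deterministically in time polynomial in the input size and $1/\epsilon$ in each of these cases:*

*(a) a $k$-fold unfolding is given, with a tree-decomposition of bounded width of its moralized graph;*

*(b) the in-degree is bounded, and every node has at most $k$ paths to $\mathbf S$.*

*Without bounds on cardinality and in-degree, the time in case (b) is quasi-polynomial in $N$ and polynomial in $1/\epsilon$.*

*Proof.* A tree-decomposition with $b$ bags of size at most $w$ gives a layout of width at most $w(1+\log b)$. To obtain it, remove a centroid of the tree, lay out the remaining components recursively, concatenate the layouts, and add the centroid's bag to every bag. For fixed $c$ and $w$, the quantity $c^{w(1+\log b)}$ is polynomial in $b$. This proves (a).

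For (b), take as copies of $v$ the paths from $v$ to $\mathbf S$. The parents of such a path are obtained by prefixing a parent of $v$. This is a $k$-fold unfolding in which every node has at most one child. Its families form a tree-decomposition with at most $kn$ bags of size at most $\Delta+1$, so (a) applies. In general, $c\le N$ and $\Delta\le\log N$ give the quasi-polynomial bound. □

A formula over a fixed finite basis, in which each variable occurs at most $k$ times, is a network of the kind in case (b). By Theorem 4.1(a), its acceptance probability can be estimated in deterministic polynomial time. Deciding whether this probability is positive is NP-hard already for $k=3$ (Tovey, 1984). Tree-width can be linear even for $k=2$: take the edges of a cubic expander as root nodes, give each vertex its three edges as parents, and join the vertices to a single target by a binary tree.

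## 5. The Sufficiency of Excluding a Weave

**Theorem 5.1** *For every $t\ge2$ and $\delta>0$ there is a $\gamma>0$ with the following property. On instances with no $t$-weave and at most $N^\gamma$ targets, Additive MAP can be solved deterministically in time $2^{O(N^\delta)}\epsilon^{-O(1)}$. The hidden constants depend only on $t$ and $\delta$.*

We prove this by constructing an unfolding with boundedly many copies and small width. Throughout this section, $G$ has no $t$-weave.

### 5.1 Separating Nodes from In-Trees

A set $U$ is *linked* to a set $R$ if there are $|U|$ pairwise disjoint paths from $U$ to $R$. Subsets of a linked set are linked.

**Lemma 5.2** *There is a number $m$, depending only on $t$, such that no set of $m$ nodes is linked to each of $t$ pairwise disjoint in-trees.*

*Proof.* By Ramsey's theorem, choose $m$ so that every coloring of the pairs of an $m$-element set with $t^2+1$ colors has a monochromatic subset of size $2t$. Suppose that an ordered set $U$ of size $m$ is linked to each of the disjoint in-trees $R_1,\dots,R_t$. Let $P_{u,j}$ be the path from $u$ in the linkage to $R_j$.

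Color a pair $u<v$ with some $(j,j')$ for which $P_{u,j}$ meets $P_{v,j'}$. If there is no such $(j,j')$, use the color 0. Take a monochromatic subset of size $2t$.

If its color is 0, the sets $\bigcup_jP_{u,j}$, for $u$ in the subset, are disjoint out-trees that meet every $R_j$. If its color is $(j,j')$, take the paths $P_{u,j}$ of its first $t$ members as out-trees, and the paths $P_{v,j'}$ of its last $t$ members as in-trees. Both cases give a $t$-weave, a contradiction. □

We use Menger's theorem together with a standard addition (Ford & Fulkerson, 1962). Among the minimum node sets meeting all paths from $U$ to $R$, there is one *closest to $R$*. Every node that can reach $R$ while avoiding this separator can also reach $R$ while avoiding any other minimum separator. A maximum flow computation finds it.

**Lemma 5.3** *Let $R_1,\dots,R_q$ be disjoint in-trees contained in a node set $X$. In polynomial time we can find $Z'\subseteq X$ with $|Z'|\le tmq^t$ such that, in $G[X]-Z'$, every node has paths to fewer than $t$ of these in-trees.*

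*Proof.* All paths in this proof lie in $G[X]$. Maintain sets $U_j$ linked to $R_j$, initially empty. Say that $j$ *accepts* $v$ if $v\notin U_j$ and $U_j\cup\{v\}$ is linked to $R_j$. While some node is accepted by at least $t$ indices, choose $t$ of them and add the node to the corresponding sets.

By Lemma 5.2, each set of $t$ indices is chosen fewer than $m$ times. At termination, therefore, $\sum_j|U_j|\le tmq^t$. There are at most $q|X|$ iterations, so the procedure takes polynomial time.

Let $Z_j$ be the minimum separator from $U_j$ to $R_j$ that is closest to $R_j$. Then $|Z_j|=|U_j|$. We claim that $Z_j$ separates from $R_j$ every node $v$ that $j$ does not accept. This is clear for $v\in U_j$. Otherwise, Menger's theorem gives a set of $|U_j|$ nodes separating $U_j\cup\{v\}$ from $R_j$. That set is a minimum separator for $U_j$, so the claim follows from the choice of $Z_j$.

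Each node is accepted by fewer than $t$ indices. Thus $Z'=\bigcup_jZ_j$ is as required. □

### 5.2 A Cover with Bounded Overlap

The next lemma takes the place of a balanced separator. Its pieces may overlap, but only boundedly often.

**Lemma 5.4** *Let $a\ge2$ be an integer. Let $X$ be given as a union of at most $a$ disjoint in-trees, with $|X|\ge a$. In polynomial time we can find $Z\subseteq X$ and in-trees $X_1,\dots,X_q$ with union $X$ such that*

*(a) every parent in $X$ of a node of $X_j$ lies in $X_j\cup Z$;*

*(b) every node lies in at most $t$ of the sets $X_j$;*

*(c) $|X_j|\le|X|/a$ for every $j$;*

*(d) $|Z|\le C_t(\Delta a\log n)^{t+1}$, where $C_t\ge1$ depends only on $t$.*

*Proof.* We maintain a partition of $X$ into in-trees $R_1,\dots,R_q$, initially the given one, and a growing set $Z$, initially empty. Each round has three steps.

1. Apply Lemma 5.3 to the current partition. Add to $Z$ the resulting set $Z'$, all parents in $X$ of nodes of $Z'$, and all parents in $X$ of single-node parts.
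2. Let $X_j$ be the set of nodes that have a path in $G[X]$ to $R_j$ on which no node, except possibly the last, lies in $Z$. Call $R_j$ *large* if $|X_j|>|X|/a$. Stop if no part is large.
3. Split each large part into at most $\Delta+2$ in-trees, each of at most half its size.

A single-node part has $X_j=R_j$, so it is not large. To carry out step 3 on a bigger part, choose for each non-root node one child within the part. This gives a spanning tree of degree at most $\Delta+1$. A centroid and the components left by its removal are the required in-trees.

In every round, $X_j$ contains $R_j$, is an in-tree, and satisfies (a). For (b), a node of $Z$ belongs to $X_j$ only if it belongs to $R_j$. Now let $v\in X_j\setminus Z$, and consider a path witnessing this. Its last node is not in $Z'$: either that node is $v$, or it has a parent outside $Z$. The whole path therefore avoids $Z'$. By Lemma 5.3, this happens for fewer than $t$ indices $j$.

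By (b), $\sum_j|X_j|\le t|X|$, so each round has at most $ta$ large parts. A part that is not large never becomes large, since its set $X_j$ can only shrink as $Z$ grows. A part that is large in round $r$ has thus been produced by $r-1$ successive halvings, and it has at least two nodes. The procedure stops after at most $1+\log n$ rounds, and then (c) holds.

The number of parts never exceeds $a+(\Delta+1)ta\log n$. Each round adds at most $(\Delta+1)tmq^t+\Delta q$ nodes to $Z$. Summing over the rounds gives (d). □

### 5.3 MAP Result

**Lemma 5.5** *Let $a\ge2$ and $d\ge1$ be integers, let $n\ge2$, and put $z=C_t(\Delta a\log n)^{t+1}$. If $X$ is given as a union of at most $a$ disjoint in-trees and $|X|\le a^d$, then $G[X]$ has a $t^{d-1}$-fold unfolding with a layout of width at most $dz$. For fixed $t$ and $d$, both can be found in polynomial time.*

*Proof.* We use induction on $d$. If $|X|\le a$, take $G[X]$ itself with a single bag.

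Otherwise apply Lemma 5.4. Each $X_j$ is an in-tree with at most $a^{d-1}$ nodes. Construct unfoldings of the graphs $G[X_j]$ by induction, and take their disjoint union. For each $u\in Z$, designate one copy $u^*$.

Consider a copy $v'$ of $v$ in the unfolding of $G[X_j]$. Each parent $u$ of $v$ in $X\setminus X_j$ lies in $Z$, by Lemma 5.4(a). Add the arc $u^*\to v'$ for each such $u$. Every copy now has exactly one copy of each of its parents in $X$ as a parent. All arcs project to arcs of $G$, so the result is acyclic and is an unfolding of $G[X]$. By Lemma 5.4(b), it is $t^{d-1}$-fold.

Concatenate the layouts and add all designated copies to every bag. This is a layout of width at most $(d-1)z+|Z|\le dz$. □

*Proof of Theorem 5.1.* We may assume $n\ge2$. Put $d=\lceil2(t+1)/\delta\rceil$, $\gamma=1/d$, and $a=\lceil N^{1/d}\rceil$. Let each non-target node choose one child. Following these choices partitions the nodes into $|\mathbf S|\le a$ in-trees.

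Since $n\le a^d$, Lemma 5.5 gives a $k$-fold unfolding of $G$ with the constant $k=t^{d-1}$. Since $\Delta\le\log N$, its layout has width

$$w=O\big(N^{\delta/2}\log^{2t+2}N\big).$$

As $c\le N$, we have $c^w=2^{O(N^\delta)}$. Theorem 4.1 now gives the stated running time. □

## 6. Networks with Large Weaves

### 6.1 Simulating Formulas

**Theorem 6.1** *Let $G$ have a single sink $H$, and suppose that a $t$-weave in $G$ is given. Let $\phi$ be a formula represented by at most $t$ instructions as in Result 2.3. In time polynomial in $n\cdot480^\Delta$ we can construct a network on $G$, of cardinality at most 480 and with $H$ binary, such that $\Pr(H=\mathrm{true})$ is the fraction of assignments satisfying $\phi$.*

*Proof.* Pad to exactly $t$ instructions with identity permutations, and name the variables they use $x_1,\dots,x_t$. Each node $v$ computes a triple

$$(\alpha_v,\beta_v,g_v)\in\{0,1\}\times\{0,1\}\times S_5 .$$

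Bits not specified below are 0.

Let each node other than $H$ choose one child. This gives a spanning tree directed towards $H$. Fix an order on the predecessors of each node in this tree. Number the in-trees of the weave so that their roots $r_1,\dots,r_t$ appear in post-order.

The root of $O_i$ draws a fair bit $x_i$ as its $\alpha$-bit. Every other node of $O_i$ copies this bit from a parent in $O_i$.

For each $j$, choose a path inside $I_j$ from a node of $O_{i_j}\cap I_j$ to $r_j$. Its first node sets its $\beta$-bit equal to its $\alpha$-bit, and the later nodes copy the $\beta$-bit. Thus $\beta_{r_j}=x_{i_j}$. These rules do not conflict, because the out-trees are disjoint and so are the in-trees.

Finally, $g_v$ is the ordered product of the permutations of the predecessors of $v$ in the spanning tree. If $v=r_j$, this product is followed by the factor $g_j^{\beta_v}$. By the choice of numbering,

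$$g_H=g_1^{x_{i_1}}\cdots g_t^{x_{i_t}}.$$

Every node other than $H$ takes its triple as its value. The sink $H$ records only whether $g_H$ differs from the identity. □

Say that a class of DAGs has *constructible polynomial weaves* if, given $t$, one can build in time polynomial in $t$ a member with a single sink and bounded in-degree, together with a $t$-weave in it.

**Corollary 6.2** *Let $\mathcal C$ have constructible polynomial weaves. Consider Constrained-MAP on $\mathcal C$, with cardinality at most 480 and the promise $|\Pr(H=\mathrm{true})-1/2|\ge1/6$. If this problem can be decided deterministically in time $2^{O(N^\delta)}$ for every $\delta>0$, then so can Gap-Formula, and some language in $\mathsf E^{\mathsf{NP}}$ has no polynomial-size formulas.*

*Proof.* Result 2.3 and Theorem 6.1 give a polynomial-time reduction from Gap-Formula. For formulas of any fixed polynomial size in $v$ variables, a sufficiently small $\delta$ gives time $2^{O(\sqrt v)}$. Now apply Result 2.4. □

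### 6.2 Discussion

Excluding a weave generalizes both low tree-width and having few paths. Suppose that $G$ has a $t$-weave.

For tree-width, the sets $O_i\cup I_i$ are connected and intersect pairwise, so some bag of any tree-decomposition meets all of them. Each node lies in at most two of these sets. That bag thus has at least $t/2$ nodes.

For paths, some $O_i$ contains at most one of the in-tree roots $r_j$. For each $r_j\notin O_i$, follow a path from the root of $O_i$ to $r_j$ inside $O_i\cup I_j$, and continue to a target. Among the roots outside $O_i$, the first one on this path is $r_j$. These paths are therefore distinct, and some node has at least $t-1$ paths to $\mathbf S$.

| Structure | Further restrictions | Deterministic additive approximation | Reference |
|---|---|---|---|
| boundedly many paths | bounded $c$ and $\Delta$ | polynomial time | Corollary 4.2 |
| boundedly many paths | none | quasi-polynomial time | Corollary 4.2 |
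| no $t$-weave, $t$ fixed | at most $N^\gamma$ targets | time $2^{O(N^\delta)}$, for each $\delta>0$ | Theorem 5.1 |
| constructible polynomial weaves | one target, $c\le480$ | sub-exponential time implies formula lower bounds | Corollary 6.2 |

Table 1: Summary of the results, for inverse-polynomial error. Here $\gamma$ depends on $t$ and $\delta$.

Corollary 6.2 applies to directed grids, so planarity does not remove the difficulty. It also applies to a chain that reads $t$ root nodes in $t$ successive passes. In that graph every node has at most $t$ paths to the sink, so the difficulty already arises with polynomially many paths. The corollary does not say that fast deterministic algorithms fail to exist. They are expected to exist, and it identifies what a proof of their existence would have to achieve.

## 7. Conclusion

We asked on which structures the sampling approach to MAP can be derandomized. Low tree-width is not required. With bounded cardinality and in-degree, a bounded number of paths to the targets gives polynomial time. With few targets, excluding any fixed weave gives sub-exponential time. On classes with constructible polynomial weaves, the task is at least as hard as estimating the acceptance probability of arbitrary formulas.

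These results do not classify every class of graphs. They leave open the classes whose largest weaves are unbounded but sub-polynomial, and whether excluding a weave suffices for polynomial time. The guarantees are additive, so they are informative about posteriors only when the evidence is not too unlikely. Finally, the exponent in Theorem 3.2 grows exponentially with $k$, and practical use would require reducing it.
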